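\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{examples}[theorem]{Examples}
\newcommand{\rll}{\ensuremath{\mathrm{RLL}^{\bot}}}
\newcommand{\lo}{\multimap}

\title{Proof-Nets with Unlinked Complements\\ for Rudimentary Linear Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pagnan reads the syllogistic in the intuitionistic linear logic \rll, where $\bot$ is an atom and the complement of $A$ is $A\lo\bot$. Neither his diagrams nor the classical proof-nets to which he compares them record how a proof pairs the occurrences of $\bot$. We determine what is lost, for formulas built from variables by $\otimes$, $\lo$ and complement. A classical proof-net comes from \rll\ if and only if every positive subformula is the only positive door of some subnet, and such subnets separate the positive subformulas. This can be tested in quadratic time. The pairings of $\bot$ over a given net are connected by $3$-cycles. We characterize the nets with exactly one pairing, and show that counting the pairings is \#P-complete. For a De Morgan sorites with distinct terms, universal premises and conclusion ``no $S$ is $P$'', the pairings correspond to the elements of a $\nu$-Tamari lattice, where $\nu$ is read off the premises.
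\end{abstract}

\section{Introduction}

In~\cite{Pagnan}, Pagnan translates the categorical propositions of Aristotle and De Morgan into a multiplicative intuitionistic linear logic \rll, and compares the result with his diagrammatic calculus SYLL. He also translates \rll\ into classical linear logic, where complement becomes linear negation and proofs become proof-nets. He observes that this second translation preserves provability. It does not reflect provability, and it may identify different proofs. We ask for its image and its fibres:
\begin{quote}
Which classical proof-nets come from \rll, and which intuitionistic proofs lie over a given one?
\end{quote}

We answer for all \emph{compound terms}, the formulas obtained from variables by nesting $\otimes$, $\lo$ and complement to any depth. The one restriction is that $\bot$ is not itself a term. It occurs only in complements, or alone as a succedent.

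The image is described by theorem~\ref{criterion}, a correctness criterion which never looks for a pairing of the occurrences of $\bot$. It can be checked in quadratic time. Hence provability is decidable in quadratic time for sequents of compound terms in which, as in a syllogism, each variable occurs twice.

The fibres are described by theorem~\ref{connected}: any two pairings over the same net are joined by steps which change three pairs each. Theorem~\ref{unique} says exactly when the pairing is unique. This is always so for sequents of Aristotelian formulas on variables, but it fails for De Morgan's formulas with three premises. For sorites with conclusion $S\lo P^\bot$, theorem~\ref{tamari} identifies the fibre with the set of binary trees of a given canopy.

\subsection{Structure of the paper}
Section~\ref{context} reviews earlier work, and section~\ref{motivation} explains how the question arises from the syllogistic. Section~\ref{prelim} introduces diagrams and their subnets. The criterion is proved in section~\ref{image}, and the fibres are studied in section~\ref{fibres}. Section~\ref{sorites} computes them for sorites.

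\section{Contextualization}\label{context}

Proof-nets are due to Girard~\cite{Girard}. For classical multiplicative linear logic without units they are characterized by the switching criterion of Danos and Regnier~\cite{DR}, which can be tested in linear time~\cite{Guerrini}. We use Danos's notion of \emph{kingdom}, the least subnet containing a formula, as developed by Bellin and van de Wiele~\cite{BvW}. Lemmas~\ref{subnets} and~\ref{split} are versions of their results. The idea of computing kingdoms in a single switching appears in~\cite{kingdoms}.

For intuitionistic linear logic there are Lamarche's essential nets~\cite{Lamarche}, which can also be verified efficiently~\cite{MO}. They apply to \rll\ once every atom, including $\bot$, has been linked. Bellin~\cite{Bellin} uses subnets and directed paths to characterize the nets of full intuitionistic linear logic, which has several conclusions and a par connective. More recently, Acclavio, Heijltjes and Hughes~\cite{AHH} have given a polynomial criterion for intuitionistic multiplicative nets without jumps. Jumps serve to attach units, whereas the data omitted here are axiom links. Di Donna, Guerrieri and Tortora de Falco~\cite{DGT} treat structures in which the classical and intuitionistic polarizations coexist. They require output pars to be terminal, and they sequentialize into the classical calculus. Here implications are nested freely, and the target is the calculus with one conclusion.

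The logic of $\otimes$ and a non-involutive negation, without a separate implication, is tensorial logic. It gives back classical linear logic when the double negation monad is commutative~\cite{MT}, and Melli\`es's string diagrams for it~\cite{Mellies} refine proof-nets by recording how the negations are paired. Our $3$-cycles are a form of that commutation. They are also analogous to the rewiring of jumps in classical nets with units, see~\cite{HH}. The lattices of section~\ref{sorites} are due to Pr\'eville-Ratelle and Viennot~\cite{PV}.

We know of no earlier criterion for intuitionistic nets with implication, tensor and unlinked complements, and of no earlier description of the corresponding fibres.

\section{Motivation}\label{motivation}

In SYLL the premise $A\lo B^\bot$ is drawn as $A\to\bullet\leftarrow B$. Diagrams are joined at their variables, and bullets are never linked to one another. The classical proof-net of a syllogism has the same feature, since complements are absorbed into linear negation. On the other hand, a proof in \rll\ pairs the occurrences of $\bot$ by axioms $\bot\vdash\bot$.

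For Aristotelian syllogisms there is at most one such pair, and nothing needs to be said. With more complements two things happen. The sequent $A^{\bot\bot}\vdash A$ has a classical proof-net and no proof. The sequent
\[
B^\bot\lo A^\bot,\quad B\lo C^\bot,\quad C^\bot\lo D^\bot\ \vdash\ A\lo D^\bot
\]
has one classical proof-net and two proofs with different pairings.

At the end of~\cite{Pagnan} it is proposed to extend SYLL to two dimensions, in order to represent more general linear reasoning. If such an extension is to leave the bullets unlinked, it needs a way of recognizing correct diagrams without trying all pairings. It is not evident that there is one. Indeed, if $\bot$ may be used like any other atom, the problem is NP-hard, because the implicational fragment on a single atom is already NP-complete~\cite{Kanovich}. We show that this difficulty disappears when $\bot$ serves only to form complements.

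\section{Preliminaries on compound terms and their diagrams}\label{prelim}

\begin{definition}
The formulas of \rll\ are built from atoms by $\otimes$ and $\lo$. One atom is $\bot$, and the others are \emph{variables}. Antecedents are finite multisets. The axioms are $\alpha\vdash\alpha$ for atoms $\alpha$, and the rules are
\[
\frac{\Gamma,A,B\vdash C}{\Gamma,A\otimes B\vdash C}\,(\otimes\mathrm L)
\qquad
\frac{\Gamma\vdash A\quad\Delta\vdash B}{\Gamma,\Delta\vdash A\otimes B}\,(\otimes\mathrm R)
\]
\[
\frac{\Gamma\vdash A\quad\Delta,B\vdash C}{\Gamma,\Delta,A\lo B\vdash C}\,({\lo}\mathrm L)
\qquad
\frac{\Gamma,A\vdash B}{\Gamma\vdash A\lo B}\,({\lo}\mathrm R).
\]
The general axioms $A\vdash A$ of~\cite{Pagnan} are derivable. We write $A^\bot$ for $A\lo\bot$. The \emph{compound terms}, or simply \emph{terms}, are generated from the variables by $A^\bot$, $A\otimes B$ and $A\lo B$. A \emph{term sequent} has terms in its antecedent, and a term or $\bot$ as its succedent.
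\end{definition}

\begin{lemma}\label{rules}
A proof of a term sequent consists of axioms on variables, instances of the four rules in which $A$ and $B$ are terms, and steps
\[
\frac{\Gamma\vdash A}{\Gamma,A^\bot\vdash\bot}\,(\bot\mathrm L)
\qquad\qquad
\frac{\Gamma,A\vdash\bot}{\Gamma\vdash A^\bot}\,(\bot\mathrm R),
\]
where $(\bot\mathrm L)$ abbreviates $({\lo}\mathrm L)$ with right premise $\bot\vdash\bot$.
\end{lemma}
\begin{proof}
Every formula in the proof is a term or $\bot$. It suffices to show that only the sequent $\bot\vdash\bot$ has $\bot$ as a member of its antecedent. A topmost counterexample is not an axiom, so it passes $\bot$ to a premise as a side formula. By inspection of the rules, that premise has a second formula in its antecedent or a term as its succedent. So it is a higher counterexample.
\end{proof}

From now on $(\bot\mathrm L)$ and $(\bot\mathrm R)$ are regarded as primitive rules, and complement as a unary connective.

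\begin{definition}
The occurrences of subterms in a term sequent form a forest, in which the \emph{children} of a vertex are its immediate subterms. The roots in the antecedent are \emph{negative}, and the succedent, if it is a term, is \emph{positive}. The child $A$ of $A^\bot$ or of $A\lo B$ has the sign opposite to its parent, and every other child has the same sign as its parent. The vertices other than variables are \emph{compound}, and they are of four kinds:
\begin{center}
\begin{tabular}{ll}
\emph{tensors}: positive $\otimes$, negative $\lo$; & \emph{sources}: positive complements;\\
\emph{pars}: negative $\otimes$, positive $\lo$; & \emph{sinks}: negative complements.
\end{tabular}
\end{center}
Sources and sinks are called \emph{bullets}. A \emph{diagram} is such a forest, non-empty, together with edges called \emph{links} which match the positive occurrences of each variable bijectively with its negative occurrences. We write $V$ for its vertex set.
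\end{definition}

\begin{remark}\label{arrows}
Direct each link towards its positive end. Direct each other edge towards the parent if the child is positive, and towards the child otherwise. Then all arrows at a sink point in, and all arrows at a source point out. If $\lo$ is left undrawn, and $\otimes$ and complement are drawn as $\bullet$, the four Aristotelian premises become their SYLL diagrams. For instance $A\otimes B^\bot$ becomes $A\leftarrow\bullet\to\bullet\leftarrow B$.

If instead the bullets are suppressed, and a negative variable is read as its linear negation, a diagram becomes a proof structure for the classical translation in~\cite{Pagnan}, with the units simplified away as they are there.
\end{remark}

\begin{definition}
The axioms of a proof determine a diagram. We identify a subproof with the set of vertices which occur in it. Two subproofs which meet are nested.

In a subproof with succedent $\bot$, follow that succedent upwards through left rules until $(\bot\mathrm L)$ is reached. The sink introduced there is the \emph{free sink} of the subproof. For a source $h$, let $\sigma(h)$ be the free sink of the premise of the rule introducing $h$. If the whole proof has succedent $\bot$, let $\sigma(\star)$ be its free sink, where $\star$ is a new symbol. We call $\sigma$ the \emph{pairing} of the proof. A \emph{pairing of a diagram} is the pairing of some proof with that diagram.
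\end{definition}

Thus $\sigma$ records the axioms $\bot\vdash\bot$, and it is a bijection onto the sinks. In a subproof with succedent $\bot$, it maps the sources bijectively to the sinks other than the free one. A diagram together with a pairing is an ordinary intuitionistic proof-net in which $\bot$ is an atom, and this is the sense in which we distinguish and count proofs.

\begin{definition}
A \emph{switching} of a diagram is an undirected graph obtained by deleting, for each par, one of the two edges to its children. The diagram is \emph{classical} if every switching is a tree.

A \emph{subnet} of a classical diagram is a non-empty set of vertices which is closed under children and links, and connected in every switching. Its \emph{doors} are the members which have no parent in it, and its \emph{exits} are its positive doors. A subnet without exits is \emph{closed}.
\end{definition}

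A subnet with at most one exit is itself a classical diagram, for the sequent formed by its doors. Its subnets are the subnets of the whole diagram contained in it, and they have the same doors. Note also that no edge joins two disjoint subnets.

Bullets only subdivide edges or add leaves. So the sequentialization theorem of Danos and Regnier applies, in the following form.

\begin{theorem}[\cite{DR}]\label{dr}
A classical diagram can be built from its links by adding the compound vertices one at a time, each after its children, so that a par is added on one connected piece and a tensor joins two different pieces.
\end{theorem}

\begin{lemma}\label{subnets}
Let $T$ be a switching of a classical diagram.
\begin{itemize}
\item[(i)] A non-empty set closed under children and links, and connected in $T$, is a subnet.
\item[(ii)] If two subnets meet, their union and intersection are subnets. Every door of either is a door of one of the given two.
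\item[(iii)] Each vertex $x$ lies in a least subnet $k(x)$, its \emph{kingdom}. If $x$ is a bullet or a tensor, then $k(x)$ consists of $x$ and the kingdoms of its children.
\end{itemize}
\end{lemma}
\begin{proof}
A set closed under children and links induces a forest with the same number of edges in every switching, hence with the same number of components. This gives (i). Two subtrees of $T$ which meet have connected union and intersection, which gives (ii); the claim on doors is immediate. The existence of $k(x)$ follows from (ii). The set described in (iii) is a subnet by (i), and lies in every subnet containing $x$.
\end{proof}

Say that a compound root $w$ \emph{splits} if it is a par or a bullet, or if it is a tensor and $V\setminus\{w\}$ is the disjoint union of two subnets, each containing one child. In the first case $w$ is a leaf of every switching, so $V\setminus\{w\}$ is a subnet. We call these one or two subnets the \emph{pieces} left by $w$.

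\begin{lemma}\label{split}
In a classical diagram, if $x$ lies in the kingdom of a compound vertex, then $x\in k(w)$ for some compound root $w$ which splits.
\end{lemma}
\begin{proof}
Order the compound vertices as in theorem~\ref{dr}. By induction, the connected piece containing $u$ just after $u$ is added is a subnet. So $k(u)$ contains no vertex added later than $u$. Let $w$ be the last compound vertex with $x\in k(w)$. If $u$ is compound and $w\in k(u)$, then $x\in k(u)$, so neither of $u,w$ is later than the other, and $u=w$. In particular $w$ has no parent.

If $w$ is a tensor and $T$ is a switching, then $T-w$ has two components. An edge outside $T$ joins a par $u$ to a child. Both ends lie in $k(u)$, which is connected in $T$ and avoids $w$. So no edge joins the two components, and they are subnets by lemma~\ref{subnets}(i).
\end{proof}

\section{A correctness criterion}\label{image}

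\begin{definition}
A diagram is \emph{correct} if it is classical and satisfies the following conditions.
\begin{itemize}
\item[(C1)] Every positive vertex is the only exit of some subnet.
\item[(C2)] Of any two distinct positive vertices, one is the only exit of a subnet which does not contain the other.
\end{itemize}
\end{definition}

\begin{examples}
Each sequent below has a single diagram, which is classical.
\begin{itemize}
\item[(i)] In $A^{\bot\bot}\vdash A$, every subnet containing the source $A^\bot$ contains the succedent. So (C1) fails.
\item[(ii)] In $(A\otimes B)^{\bot\bot}\vdash A^{\bot\bot}\otimes B^{\bot\bot}$, a subnet containing $(A\otimes B)^\bot$ contains both links. In a switching these are connected only through the succedent, so (C1) fails again. This sequent holds both in classical linear logic and in minimal logic.
\item[(iii)] The diagram of
\[
\bigl(B\lo(C\otimes A^\bot)\bigr)^\bot,\ \bigl(C\lo(B\otimes A^{\bot\bot})\bigr)^\bot\ \vdash\ \bot
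\]
satisfies (C1). For each of the two displayed implications one takes everything except its parent. But a subnet whose only exit is the first implication contains the link on $B$, hence the tensor $B\otimes A^{\bot\bot}$, hence the second implication. The link on $C$ gives the reverse containment, so (C2) fails.
\end{itemize}
\end{examples}

In a correct diagram, lemma~\ref{subnets}(ii) shows that each positive vertex $c$ is the only exit of a least subnet, which we denote by $K(c)$. Clearly $k(c)\subseteq K(c)$. Condition (C2) says that $c\in K(d)$ and $d\in K(c)$ together imply $c=d$.

\begin{lemma}\label{K}
Let $c,d$ be positive vertices of a correct diagram.
\begin{itemize}
\item[(i)] If $c$ lies in a closed subnet $M$, then $K(c)\subseteq M$. Hence closed subnets are correct diagrams.
\item[(ii)] If $c\in K(d)$ and $c\ne d$, then $K(c)\subsetneq K(d)$.
\end{itemize}
\end{lemma}
\begin{proof}
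In (i), the subnet $K(c)\cap M$ has $c$ as its only exit, so it equals $K(c)$. In (ii) we have $d\notin K(c)$ by (C2), so the same argument applies to $K(c)\cap K(d)$.
\end{proof}

The next result is sequentialization, in a strong form which will also serve in section~\ref{fibres}.

\begin{proposition}\label{seq}
Let $\mathcal M$ be a family of pairwise disjoint closed subnets of a correct diagram. Then the diagram has a proof in which every member of $\mathcal M$ is a subproof.
\end{proposition}
\begin{proof}
We use induction on $|V|$. We may discard $V$ from $\mathcal M$. Then $U=\bigcup\mathcal M$ differs from $V$, because the diagram is connected. Unless the diagram is an axiom, we shall find a splitting root $w$ such that
\begin{itemize}
\item[(a)] $w\notin U$, and $w\notin K(c)$ for every positive vertex $c$ which is not a root;
\item[(b)] the pieces left by $w$ are diagrams for the premises of a rule introducing $w$.
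\end{itemize}
This suffices. By (a), each member of $\mathcal M$, and each $K(c)$ with $c$ not a root, lies in one piece. A positive root $o\neq w$ of the diagram is the only exit of its piece, by (b). It lies in no $K(c)$ with $c\ne o$, since it is an exit of every subnet containing it. So the pieces satisfy (C1) and (C2), and we conclude by induction and (b).

\emph{Case 1: the succedent is a term, with root $o$.} Suppose first that $o$ lies in the kingdom of no compound vertex. Then $o$ is a variable linked to a root, and by connectedness the diagram is an axiom.

Otherwise lemma~\ref{split} gives a splitting root $w$ with $o\in k(w)$. Every subnet containing $w$ has $o$ as an exit, which proves (a). If $w=o$, then (b) holds with a right rule. If $w$ is a negative $\otimes$, it holds with $(\otimes\mathrm L)$. In the remaining case $w$ is a sink or a negative implication. By lemma~\ref{subnets}(iii), $o\in k(x)$ for a child $x$ of $w$. This child is not positive, for otherwise $o\in K(x)$. Hence $w$ is an implication $A\lo B$ and $x$ is $B$. So $o$ lies in the piece containing $B$, and (b) holds with $({\lo}\mathrm L)$.

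\emph{Case 2: the succedent is $\bot$.} Now every splitting root satisfies (b). We claim that some compound vertex $v$ lies outside $U$ and outside every $K(d)$. Given this, lemma~\ref{split} provides a splitting root $w$ with $v\in k(w)$, and (a) follows because every subnet containing $w$ contains $v$.

If all positive vertices lie in $U$, then so do all links and, by lemma~\ref{K}(i), all the $K(d)$. Then any $v\notin U$ will do. Otherwise choose a positive $c\notin U$ with $|K(c)|$ as large as possible. For $d\ne c$ we have $c\notin K(d)$, by lemma~\ref{K}(i) if $d\in U$ and by lemma~\ref{K}(ii) if $d\notin U$. No root is positive, so $c$ has a parent $v$. Since subnets are closed under children, $v$ lies neither in $U$ nor in any $K(d)$ with $d\ne c$. Finally $v\notin K(c)$, because $c$ is a door of $K(c)$.
\end{proof}

\begin{theorem}\label{criterion}
A diagram for a term sequent is the diagram of a proof in \rll\ if and only if it is correct.
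\end{theorem}
\begin{proof}
Sufficiency is proposition~\ref{seq}. Conversely, induction on a proof in the form of lemma~\ref{rules} shows that every switching of every subproof is a tree: a one-premise rule adds a leaf, and a two-premise rule joins two trees through a new vertex. So the diagram is classical, and each subproof is a subnet whose doors are the terms in its last sequent.

Each positive vertex $c$ is introduced by an axiom or a right rule. The subproof $S_c$ ending there has $c$ as its only exit, which gives (C1). If $d\in S_c$, then $S_d\subseteq S_c$. So $d\in S_c$ and $c\in S_d$ imply $S_c=S_d$ and $c=d$, which gives (C2).
\end{proof}

\begin{theorem}\label{time}
Correctness of a diagram with $n$ vertices can be decided in time $O(n^2)$. So can provability in \rll\ of a term sequent of size $n$ in which each variable occurs at most twice.
\end{theorem}
\begin{proof}
Test whether the diagram is classical by~\cite{Guerrini}, and fix a switching $T$. For a positive vertex $c$, let $R(c)$ be the least set which contains $c$ and, with each vertex $x$, also contains
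\begin{itemize}
\item[-] the children of $x$, or the vertex linked to $x$;
\item[-] the neighbour of $x$ on the path to $c$ in $T$, if $x\neq c$;
\item[-] the parent of $x$, if it exists and $x$ is positive and different from $c$.
\end{itemize}
By lemma~\ref{subnets}(i), $R(c)$ is a subnet. Any subnet with only exit $c$ is closed under these operations, and so contains $R(c)$. Therefore (C1) holds at $c$ if and only if $R(c)$ contains neither the parent of $c$ nor a positive root other than $c$, and in that case $K(c)=R(c)$.

After $T$ has been rooted at $c$, the set $R(c)$ is found by a search in a graph with $O(n)$ edges. Doing this for all $c$ decides (C1), and the resulting table decides (C2). A sequent in which each variable occurs at most twice has at most one diagram.
\end{proof}

\section{The proofs with a given diagram}\label{fibres}

In this section we fix a correct diagram. We shall assemble its proofs from closed subnets by steps which are as small as possible. The first lemma describes steps in which the pairing is forced.

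\begin{lemma}\label{forced}
Let $M$ be a closed subnet or $V$, and let $M_1,\dots,M_k\subseteq M$ be pairwise disjoint closed subnets. Suppose that the sources in $M\setminus\bigcup M_i$ have their children in pairwise distinct $M_i$. In any proof of $M$ having the $M_i$ as subproofs, each of these sources is paired with the free sink of the $M_i$ containing its child. Hence the pairing of such a proof depends only on the pairings of the $M_i$.
\end{lemma}
\begin{proof}
We treat these sources from the top of the proof downwards. Let $h$ have its child in $M_i$, and let $s$ be the free sink of $M_i$. The premise $S$ of the rule for $h$ is the largest subproof containing the child of $h$ but not $h$. So $M_i\subseteq S$, and $s$ is paired either with $h$ or with a source $h'\in S$.

The second alternative is impossible. A source in some $M_j$ is paired with a non-free sink of $M_j$. Any other source in $S$ is, by induction, paired with a sink in some $M_j$ with $j\ne i$. Thus $\sigma(h)=s$. Finally $\star$, if present, takes the only remaining sink.
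\end{proof}

\begin{definition}
Let $\mathcal L$ consist of $V$ and all unions of closed subnets, including $\emptyset$. By lemma~\ref{subnets}(ii), $\mathcal L$ is closed under union and intersection, and the connected components of a member other than $V$ are closed subnets.

A \emph{chain} is a sequence $\emptyset=U_0\subsetneq\dots\subsetneq U_t=V$ in $\mathcal L$. A \emph{schedule} is a chain which cannot be refined. A proof \emph{follows} a chain if every component of every member is a subproof.
\end{definition}

\begin{lemma}\label{schedules}\leavevmode
\begin{itemize}
\item[(i)] Every chain is followed by some proof.
\item[(ii)] Suppose a proof follows a chain, but no proper refinement of it, and let $U\subsetneq U'$ be consecutive members. Then exactly one component of $U'$ is not a component of $U$, and the sources in $U'\setminus U$ have their children in pairwise distinct components of $U$.
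\item[(iii)] All proofs following a given schedule have the same pairing, and every pairing of the diagram arises from a schedule in this way.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Proceed along the chain. Each component of $U_j$ is correct, so by proposition~\ref{seq} it has a proof with the components of $U_{j-1}$ inside it as subproofs. Replace these subproofs by those already constructed.

(ii) Let $S\subseteq U'$ be a subproof with succedent $\bot$. Since subproofs which meet are nested, the components of $U\cup S$ are subproofs. Hence $U\cup S$ is $U$ or $U'$. If $U'$ had two new components, either of them would contradict this.

Now let $h\in U'\setminus U$ be a source and $S$ the premise of its rule. Then $S\subseteq U'$ and $h\notin U\cup S$, so $S\subseteq U$. The component of $U$ containing $S$ is a subproof which avoids $h$, so it equals $S$. Distinct sources have distinct premises.

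(iii) The hypothesis of (ii) holds for any proof following a schedule. So lemma~\ref{forced} determines the pairing step by step.

Conversely, let $\sigma$ be a pairing. Choose a proof $\pi$ with pairing $\sigma$ and a chain followed by $\pi$, so that the chain is as long as possible. Suppose that some $W\in\mathcal L$ lies strictly between consecutive members $U,U'$. Let $M$ be the new component of $U'$ given by (ii). As in (i), construct a proof of $M$ in which the components of $W$ and of $U$ inside $M$ are subproofs, using for the latter the subproofs of $\pi$. By (ii) and lemma~\ref{forced}, it has the same pairing as the subproof $M$ of $\pi$. Substituting it in $\pi$ gives a proof with pairing $\sigma$ which follows a longer chain, a contradiction. So the chain is a schedule.
\end{proof}

\begin{definition}
Two sources $h_1,h_2$ \emph{compete} if there are closed subnets $P_1,P_2$ with $h_1\in P_1\setminus P_2$ and $h_2\in P_2\setminus P_1$, such that the children of both sources lie in $P_1\cap P_2$.
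\end{definition}

\begin{lemma}\label{diamond}
If two schedules differ in exactly one member, their pairings are equal or differ by a $3$-cycle. In the second case two sources compete.
\end{lemma}
\begin{proof}
Let the schedules pass from $U$ to $U'$ through $W_1$ and $W_2$ respectively. By maximality, $W_1\cap W_2=U$ and $W_1\cup W_2=U'$. Let $P_i$ be the new component of $W_i$, which is a closed subnet. We compute the pairings by lemma~\ref{forced}.

If $P_1$ and $P_2$ are disjoint, the two steps do not affect each other, and the pairings are equal. Otherwise $P_1\cap P_2$ is connected and is a union of components of $U$, so it is a single component $M$. In both schedules the new component of $U'$ is $Q=P_1\cup P_2$. Let $s$ be the free sink of $M$, and let $p_i$ be the free sink of $P_i$ in the $i$-th schedule.

A source in $U'\setminus U$ whose child is in a component of $U$ other than $M$ is paired with the free sink of that component in both schedules. At most one source $h_i\in P_i\setminus U$ has its child in $M$. If $h_2$ does not exist, then $p_2=s$, and $h_1$, if it exists, is paired with $s$ in both schedules. So the pairings are equal. The same holds with the indices exchanged.

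If both sources exist, they compete. The sinks $s,p_1,p_2$ are then distinct, and the two pairings of $Q$ agree except that
\[
(h_1,h_2,\star)\mapsto(s,p_1,p_2)
\qquad\text{and}\qquad
(h_1,h_2,\star)\mapsto(p_2,s,p_1)
\]
respectively. The later steps are common to both schedules. They assign the free sink of $Q$ to the same source, or to $\star$, and otherwise create the same pairs. So the final pairings differ by a $3$-cycle.
\end{proof}

\begin{theorem}\label{connected}
Any two pairings of a diagram with $n$ vertices are joined by at most $\binom n2$ steps, each of which changes a pairing of the diagram into another by a $3$-cycle. In particular, any two pairings differ by an even permutation.
\end{theorem}
\begin{proof}
The lattice $\mathcal L$ is finite and distributive, of some height $t\le n$. By Birkhoff's representation theorem, its maximal chains are the linear extensions of a poset with $t$ elements. Two linear extensions are joined, through linear extensions, by at most $\binom t2$ transpositions of adjacent elements. Each transposition changes one member of the chain. Now apply lemmas~\ref{schedules}(iii) and~\ref{diamond}.
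\end{proof}

\begin{theorem}\label{unique}
A correct diagram has exactly one pairing if and only if no two of its sources compete.
\end{theorem}
\begin{proof}
If no sources compete, the preceding argument shows that all schedules give the same pairing. Conversely, let $h_1,h_2$ compete by means of $P_1,P_2$, and put $M=P_1\cap P_2$. For $i=1,2$ take a proof $\pi_i$ following the chain $\emptyset\subsetneq M\subsetneq P_i\subsetneq V$. We may use the same subproof for $M$ in both, with free sink $s$. In $\pi_i$ the premise of the rule for $h_i$ contains $M$ and lies in $P_i$. So $s$ is paired with a source in $P_i\setminus M$. These two sets are disjoint, so the pairings differ.
\end{proof}

\begin{remark}
A sequent of Aristotelian formulas on variables, with any number of premises, has at most one source. So its diagrams determine their pairings, in agreement with the discussion of proof-nets in~\cite{Pagnan}.
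\end{remark}

\begin{proposition}
Counting the pairings of a diagram is \#P-complete under Turing reductions, even if each variable occurs twice and only $\otimes$ and complement are used.
\end{proposition}
\begin{proof}
A proposed pairing is verified by replacing each pair of occurrences of $\bot$ with a fresh variable and applying theorem~\ref{time}. So the problem is in \#P.

Counting the linear extensions of a poset is \#P-complete~\cite{BW}. Given a strict order $\prec$ on $\{1,\dots,r\}$, put
\[
H_i=\Bigl(\bigotimes_{j\prec i}X_{ji}\ \otimes\ \bigl(Z_i\otimes\bigotimes_{i\prec l}X_{il}\bigr)^\bot\Bigr)^\bot,
\qquad
H=(Z_1\otimes\dots\otimes Z_r)^\bot,
\]
where empty products are omitted. Consider a proof of $H_1,\dots,H_r,H\vdash\bot$. Above a sequent whose succedent is a product of variables, only rules for $\otimes$ occur. So such a sequent contains none of $H_1,\dots,H_r,H$.

Read upwards, the proof therefore has a single branch on which $(\bot\mathrm L)$ is applied to $H_{i_1},\dots,H_{i_r}$ and lastly to $H$. After the rule for $H_i$, the variables $X_{ji}$ are consumed, and then $(\bot\mathrm R)$ makes $Z_i$ and the $X_{il}$ available. This is possible exactly when $i_1,\dots,i_r$ is a linear extension. The pairing sends $\star$ to $H_{i_1}$, and the source in each $H_{i_j}$ to the next formula of the list. So pairings and linear extensions correspond bijectively.
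\end{proof}

\section{De Morgan sorites and binary trees}\label{sorites}

We now return to the categorical formulas of~\cite{Pagnan}.

\begin{definition}
Let $A_0,\dots,A_n$ be distinct variables, with $n\ge1$. A \emph{sorites} is a sequent
\[
F_1,\dots,F_n\vdash A_0\lo A_n^\bot
\]
of the following kind. Each $F_j$ is an implication whose subject and predicate are, in either order, one of $A_{j-1},A_{j-1}^\bot$ and one of $A_j,A_j^\bot$. Each variable occurs once positively and once negatively, so that there is exactly one diagram.

The \emph{word} $\nu=\nu_1\cdots\nu_m$ of the sorites has one letter for each premise with a complemented subject, in order of increasing $j$. The letter is $E$ if the subject of $F_j$ is $A_j^\bot$, and $N$ if it is $A_{j-1}^\bot$.
\end{definition}

Deleting the two compound vertices of the conclusion leaves a path $W$, which we draw with $A_0$ on the left. Direct it as in remark~\ref{arrows}. Arrows leave both ends, and their direction changes precisely at the bullets. So the bullets of $W$ alternate as
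\[
s_0,\ h_1,\ s_1,\ \dots,\ h_m,\ s_m,
\]
where the $s_i$ are sinks and the $h_i$ are sources. The parent of $h_i$ is on its left if $\nu_i=E$, and on its right if $\nu_i=N$.

\begin{lemma}\label{path}
The diagram $W$ is correct. Its pairings correspond bijectively to those of the sorites, with the source in the conclusion taking the place of $\star$.
\end{lemma}
\begin{proof}
The path $W$ contains no par, so it is classical, and all its roots are negative. Cut the edge from a positive vertex $c$ to its parent. The side containing $c$ is a subnet with only exit $c$, which proves (C1).

Let $c$ lie to the left of another positive vertex $d$. The subnets just described verify (C2), unless the parent of $c$ is on its left and the parent of $d$ is on its right. In that case the arrows to these parents point apart, so some source $h$ lies between $c$ and $d$ inclusive. By symmetry we may assume that the parent of $h$ is on its left, so $h\ne d$. Then the subpath from the child of $h$ to $d$ is a subnet with only exit $d$, and it avoids $c$.

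Thus $W$ has a proof, and two right rules give a proof of the sorites. A closed subnet contains neither the root of the conclusion nor, consequently, its positive child. So every schedule ends with $W\subsetneq V$, and the last claim follows from lemmas~\ref{forced} and~\ref{schedules}.
\end{proof}

Let $t$ be a binary tree whose nodes, in symmetric order, are $i,i+1,\dots,j$. For $i<l\le j$, exactly one of the following holds: node $l-1$ has a right child, or node $l$ has a left child. Write $E$ in the first case and $N$ in the second. The resulting word is the \emph{canopy} of $t$. Put $\sigma_t(h_l)=s_r$, where $r$ is the child in question, and $\sigma_t(\star)=s_q$, where $q$ is the root. A tree is determined by its canopy and by $\sigma_t$.

Read a word $\nu$ as a path of east and north steps. By~\cite[Theorem~3 and Proposition~11]{PV}, the binary trees with canopy $\nu$ form an interval of the Tamari lattice. This interval is isomorphic to the \emph{$\nu$-Tamari lattice}, whose elements are the lattice paths weakly above $\nu$ with the same endpoints.

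\begin{theorem}\label{tamari}
The pairings of a sorites with word $\nu$ correspond bijectively to the binary trees with canopy $\nu$. Their number is therefore the number of lattice paths weakly above $\nu$ with the same endpoints.
\end{theorem}
\begin{proof}
By lemma~\ref{path}, it suffices to show that the pairings of $W$ are exactly the $\sigma_t$, where $t$ is a tree on $0,\dots,m$ with canopy $\nu$.

Let $t$ be such a tree. Write $W_{ij}$ for the subpath strictly between $h_i$ and $h_{j+1}$, which extends to the end of $W$ if $i=0$ or $j=m$. Suppose that $i,\dots,j$ are the nodes of the subtree at a node $r$. Then $i$ has no left child and $j$ has no right child. So $\nu_i=E$ and $\nu_{j+1}=N$, whenever these letters exist, and hence $W_{ij}$ is a closed subnet. The same holds for $W_{i,r-1}$ if $i<r$, and for $W_{r+1,j}$ if $r<j$. The only sources of $W_{ij}$ outside these smaller subnets are $h_r$ if $i<r$, and $h_{r+1}$ if $r<j$, and they have their children in the respective subnets.

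By proposition~\ref{seq}, proofs of the smaller subnets extend to a proof of $W_{ij}$. By lemma~\ref{forced}, this proof pairs $h_r$ and $h_{r+1}$ with their free sinks, so its own free sink is $s_r$. Induction on subtrees now yields a proof of $W$ with pairing $\sigma_t$.

Conversely, take a schedule of $W$. A closed subnet is a subpath with one more sink than sources, so its bullets are $s_i,h_{i+1},\dots,s_j$ for some $i\le j$. We show along the schedule that the pairing of each such component is $\sigma_t$, for a tree $t$ on $i,\dots,j$ with canopy $\nu_{i+1}\cdots\nu_j$.

Let a step create $M$ from the components $M_1,\dots,M_k$, adding $a$ sinks and $b$ sources. Then $a+k-b=1$, and $b\le k$ by lemma~\ref{schedules}(ii). Call a new source, together with the $M_p$ containing its child, a \emph{block}. By the count just made, exactly one new sink or one $M_p$ lies outside the blocks. Call it the \emph{core}, and start with its tree, which is a single node if the core is a sink.

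The bullets of $M$ to the left of the core alternate, beginning with a sink and ending with a source. The blocks cut them into intervals of even length. So each block on that side has its new source $h_l$ at its right end, and $\nu_l=N$. By lemma~\ref{forced}, $h_l$ is paired with the root of the tree of the block. Take these blocks from right to left, and attach each tree as the left subtree of $l$, which is the leftmost node of the tree built so far. Treat the blocks on the right symmetrically. The resulting tree has the required canopy and pairing. By lemma~\ref{schedules}(iii), every pairing of $W$ is obtained in this way.
\end{proof}

\begin{examples}
Every word is the word of a sorites. It suffices to alternate premises of the forms $X\lo Y^\bot$ and $X^\bot\lo Y$, beginning and ending with the first form, and to orient those of the second form as required.

The sorites with premises
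\[
A_j^\bot\lo A_{j-1}^\bot\ \ (1\le j\le a),\qquad
A_a\lo A_{a+1}^\bot,\qquad
A_{j-1}^\bot\lo A_j^\bot\ \ (a+2\le j\le a+b+1)
\]
has word $E^aN^b$. Its single diagram therefore carries $\binom{a+b}{a}$ different proofs. The case $a=b=1$ is the example of section~\ref{motivation}. In general, a sorites has exactly one pairing if and only if its word has the form $N^bE^a$.
\end{examples}

\section{Conclusions and further work}

When $\bot$ is used only to form complements, or as a succedent, its occurrences need not be linked in order to recognize intuitionistic proofs. Two conditions on subnets single out the classical proof-nets which come from \rll. This gives a two-dimensional formalism of the kind proposed in~\cite{Pagnan}, although it is governed by a global criterion rather than by deletion rules. The omitted information is an order in which to assemble the closed subnets, and it matters exactly when two sources compete.

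We leave two questions open. The first is whether the criterion can be tested in linear time, as the classical one can. The second is whether the pairings of an arbitrary correct diagram carry a natural order which specializes to the $\nu$-Tamari order for sorites.

\end{document}
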